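# A SHARP RATE THRESHOLD FOR $\ell^1$ RECOVERY IN KRONECKER PRODUCTS OF TIGHT FRAMES WITH THE RESTRICTED ISOMETRY PROPERTY

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Gribonval and Nielsen gave coherence conditions under which Basis Pursuit recovers a structured matrix $S$ from $X=\mathbf A S\Phi^T$. We ask whether coherence can be replaced by the restricted isometry property of the two factors, as it can for a single dictionary. For normalized tight frames of sizes $\alpha n\times n$ and $\beta n\times n$, this is possible for all pairs exactly when $\alpha+\beta>1$.

Suppose both frames have small restricted isometry constants at an order proportional to $n$. If $\alpha+\beta>1$, Basis Pursuit recovers every $S$ with a small constant fraction of nonzero entries in each row and column. Moreover, the null space constant of every support is determined, up to a constant factor, by its rows and columns. If $\alpha+\beta\le1$, there are pairs for which this factor is of order $\sqrt n$ and even diagonal matrices are not identifiable.

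For $d$ factors with rates $\alpha_i$, the condition becomes $\sum_i(1-\alpha_i)<1$. When $d\ge3$, our counterexamples have restricted isometry order $n/\log^5n$.

## 1. INTRODUCTION

Multichannel signals are often modelled as $X=\mathbf AS\Phi^T$, where $\mathbf A$ is a mixing matrix and $\Phi$ is a dictionary of waveforms. Gribonval and Nielsen [1] showed that $\ell^1$ minimization (Basis Pursuit) recovers $S$ when it has few nonzero columns, each of them sparse, or few nonzero rows, each of them sparse. Their conditions rest on coherence. For a single dictionary with $n$ atoms and fixed redundancy, coherence certifies sparsity of order at most $\sqrt n$, whereas restricted isometry reaches order $n$ [2, 3]. We determine when the multichannel results admit the same improvement.

We begin with notation. The matrix $\mathbf A$ is $M\times N$, the matrix $\Phi$ is $T\times K$, and $\mathcal D(S)=\mathbf AS\Phi^T$. Scalars are complex, and the positive results also hold over $\mathbb R$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the entrywise $\ell^2$ and $\ell^1$ norms, and $Z_I$ is the restriction of $Z$ to $I$. As in [1], let
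$$P_1(\mathcal D,I)=\sup_{Z\in\operatorname{Ker}\mathcal D,\ Z\ne0}\frac{\|Z_I\|_1}{\|Z\|_1},$$
with value $0$ if $\mathcal D$ is injective. If $P_1(\mathcal D,I)<1/2$, Basis Pursuit recovers every $S$ supported in $I$ [1, Lemma 1].

The matrix $\mathbf A$ is a *normalized tight frame* if it has unit columns and $\mathbf A\mathbf A^*=(N/M)\mathrm{Id}$. Its *rate* is $M/N$. We write $\mu(\mathbf A)$ for its coherence, and $\delta_r(\mathbf A)$ for the least $\delta$ such that $|\|\mathbf Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $r$-sparse $x$.

**Definition 1** Let $I\subseteq[1,N]\times[1,K]$ have columns $\mathrm{col}_k(I)$ and rows $\mathrm{row}_j(I)$. Its *load* at levels $(r,c)$ and its *line constant* are
$$\lambda(I)=\max\Big(\max_k\frac{|\mathrm{col}_k(I)|}{r},\ \max_j\frac{|\mathrm{row}_j(I)|}{c},\ \frac{|I|}{rc}\Big),$$
$$P_{\rm line}(I)=\max\Big(\max_kP_1(\mathbf A,\mathrm{col}_k(I)),\ \max_jP_1(\Phi,\mathrm{row}_j(I))\Big).$$

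These quantities describe what is known and what one could hope for.

1. For unit columns and levels $r=1/\mu(\mathbf A)$, $c=1/\mu(\Phi)$, the setwise Babel function of $I$ is at most $3\lambda(I)$. Hence [1, Lemma 3] gives recovery when $\lambda(I)<1/6$. This covers the structure $\mathcal S^{\rm col}_{R,C}$ of sets with at most $C$ nonempty columns, each of size at most $R$, for $R<r/6$ and $C<c/6$.
2. A null vector of one factor, placed on a single column or row, is a null vector of $\mathcal D$. Thus $P_{\rm line}(I)\le P_1(\mathcal D,I)$. The strongest possible improvement of [1] would be a reverse inequality.

Restricted isometries of Kronecker products were studied in [4, 5]. The resulting guarantee for Basis Pursuit requires $|I|$ to be at most of order $\min(r,c)$, where $r$ and $c$ are now the restricted isometry orders of the factors. The structure $\mathcal S^{\rm col}_{R,C}$, with $R$ and $C$ proportional to $r$ and $c$, can be recovered at any rates by a hierarchical thresholding algorithm [6]; see also [7]. That result does not concern Basis Pursuit, and it needs few nonempty columns. Matrices with sparse rows and columns are recovered by $\ell^1$ minimization in [8], at much lower rates than ours. There the factors are random sparse binary matrices, and the guarantee holds with high probability for a fixed signal.

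The closest ideas come from coding theory. *Product expansion* asks that a word in the kernel of a product map split into row words and column words with little cancellation in Hamming weight. It holds for two Reed–Solomon codes whose rates sum to less than one [9], and for random codes over large fields [10]. We borrow the use of closed sets from [10], and prove an $\ell^1$ form of product expansion for any number of deterministic factors.

The paper is organized as follows. Section 2 treats products of $d$ matrices, Section 3 applies the results to multichannel representations, and Section 4 gives counterexamples. Together they yield the following dichotomy.

**Theorem 1** *Fix rational $\alpha,\beta\in(0,1)$. Call $(\mathbf A,\Phi)$ an $(n,\delta,\eta)$-pair if these are normalized tight frames of sizes $\alpha n\times n$ and $\beta n\times n$, both with $\delta_{\lceil\eta n\rceil}\le\delta$.*

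1. *Let $\alpha+\beta>1$, $\delta\le(\alpha+\beta-1)/4$ and $\eta\in(0,1)$. There are $L,\varepsilon>0$, depending only on $\alpha+\beta$ and $\eta$, such that every $(n,\delta,\eta)$-pair satisfies*
$$P_{\rm line}(I)\le P_1(\mathcal D,I)\le L\,P_{\rm line}(I)\qquad\text{for all }I,$$
*and Basis Pursuit recovers every $S$ with at most $\varepsilon n$ nonzero entries in each row and each column.*
2. *Let $\alpha+\beta\le1$ and $\delta\in(0,1)$. There is $\eta>0$ such that, for infinitely many $n$, each of the following occurs for some $(n,\delta,\eta)$-pair with coherences $O(\sqrt{\log n/n})$.*
   - *(a) The diagonal $I$ supports a nonzero element of $\operatorname{Ker}\mathcal D$, although $P_{\rm line}(I)=O(n^{-1/2})$.*
   - *(b) Basis Pursuit fails on a matrix supported in a square block of side at most $2n^{2/3}$.*

Pairs exist at all these rates, for every $\delta>0$, once $\eta$ is small (Lemma 4). Part 1 reaches supports of order $n^2$, compared with order $n$ from the coherence estimate above or from [4, 5]. Its order is optimal, since more than $\alpha n$ atoms in one column are linearly dependent.

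## 2. PRODUCT DICTIONARIES WITH A POSITIVE GAP

In this section $\mathbf A_1,\dots,\mathbf A_d$ are arbitrary matrices, and $\mathbf A_i$ has $n_i\ge2$ columns. The dictionary $\mathcal D=\mathbf A_1\otimes\dots\otimes\mathbf A_d$ acts on $\mathbb C^F$, where $F=\prod_i[1,n_i]$. We fix integers $1\le r_i\le n_i$.

### 2.1. Restricted rates and flats

**Definition 2** Let $\Pi_{\mathbf A}$ be the orthogonal projection onto $(\operatorname{Ker}\mathbf A)^\perp$. The *restricted rate* of $\mathbf A$ and the *gap* of $\mathcal D$ are
$$\rho(\mathbf A,r)=\min_{\|x\|=1,\ |\operatorname{supp}x|\le r}\|\Pi_{\mathbf A}x\|^2,\qquad \gamma=1-\sum_{i=1}^d\big(1-\rho(\mathbf A_i,r_i)\big).$$

We always have $\gamma\le1$. **Throughout Section 2 we assume $\gamma>0$.**

A *flat* of type $B\subseteq[1,d]$ is a subset $H\subseteq F$ obtained by fixing the coordinates outside $B$. Its dimension is $|B|$ and its weight is $r(H)=\prod_{i\in B}r_i$. Points are flats of weight one. Flats of type $\{i\}$ are called *$i$-lines*. Definition 1 extends as
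$$\lambda(I)=\max_{\dim H\ge1}\frac{|I\cap H|}{r(H)},\qquad P_{\rm line}(I)=\max_i\ \max_{i\text{-lines }\ell}P_1(\mathbf A_i,I\cap\ell).$$

Let $Q_i$ act on each $i$-line as the orthogonal projection onto $\operatorname{Ker}\mathbf A_i$. These projections commute, and $\Pi=\prod_i(\mathrm{Id}-Q_i)$ is the orthogonal projection onto $(\operatorname{Ker}\mathcal D)^\perp$. Each vector of a joint orthonormal eigenbasis is fixed by $\Pi$ or by some $Q_i$. Therefore
$$\|Z\|^2\le\|\Pi Z\|^2+\sum_i\|Q_iZ\|^2.\tag{1}$$

### 2.2. Closed families of flats

Given a family of flats, call a line *full* if it lies in one member of the family. The family is *closed* if every $i$-line that is not full meets its union in at most $r_i$ points.

Put $\theta=2^{1-d}$ and $\kappa=\theta^{-d}=2^{d(d-1)}$. The *cost* of a family is $\sum_H\theta^{\dim H}r(H)$, and $\operatorname{cost}(E)$ is the least cost of a family covering $E$. This set function is monotone and subadditive. Covering by points shows that $\operatorname{cost}(E)\le|E|$. The next lemma is a weighted form of the closure estimate in [10].

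**Lemma 1** *A cover of $E$ of least cost is closed, and it satisfies $\sum_Hr(H)\le\kappa\operatorname{cost}(E)$.*

**Proof.** The inequality follows from $\theta^{\dim H}\ge\theta^d$.

Suppose that an $i$-line $\ell$ is not full and meets the union in more than $r_i$ points. A member that meets $\ell$ cannot have $i$ in its type, since it would then contain $\ell$. It therefore meets $\ell$ in exactly one point. So more than $r_i$ members meet $\ell$, and more than $\theta r_i$ of them have the same type $B$.

These members all lie in the flat of type $B\cup\{i\}$ through $\ell$. That flat costs $\theta r_i$ times as much as each of them. Replacing them by it lowers the cost, which is a contradiction. $\square$

For a closed family, let $\mathcal N_i$ be the space of arrays that vanish off the full $i$-lines and belong to $\operatorname{Ker}\mathbf A_i$ on each full $i$-line. Set $\mathcal N=\sum_i\mathcal N_i\subseteq\operatorname{Ker}\mathcal D$. Every element of $\mathcal N$ is supported on the members of positive dimension.

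**Lemma 2** *Let $Z$ be supported in the union $\Omega$ of a closed family.*

1. *We have $\operatorname{dist}(Z,\mathcal N)\le\gamma^{-1/2}\|\Pi Z\|$.*
2. *If $\mathcal DZ=0$, then $Z=\sum_iZ_i$ with $Z_i\in\mathcal N_i$ and $\sum_i\|Z_i\|^2\le\gamma^{-1}\|Z\|^2$.*

**Proof.** Let $Q_i^\circ$ be the orthogonal projection onto $\mathcal N_i$. It acts as $Q_i$ on the full $i$-lines and as zero elsewhere. An array $W$ supported in $\Omega$ is $r_i$-sparse on all other $i$-lines, so
$$\|Q_iW\|^2\le\|Q_i^\circ W\|^2+\big(1-\rho(\mathbf A_i,r_i)\big)\|W\|^2.$$
Inserting this in (1) gives
$$\gamma\|W\|^2\le\|\Pi W\|^2+\sum_i\|Q_i^\circ W\|^2.\tag{2}$$

For part 1, let $W$ be the component of $Z$ orthogonal to $\mathcal N$. It is supported in $\Omega$, and it satisfies $\Pi W=\Pi Z$ and $Q_i^\circ W=0$. Now apply (2).

For part 2, part 1 shows that $Z\in\mathcal N$. The operator $G=\sum_iQ_i^\circ$ maps $\mathcal N$ into itself, and (2) gives $G\succeq\gamma\,\mathrm{Id}$ on $\mathcal N$. Put $Z_i=Q_i^\circ G^{-1}Z$. Then $\sum_iZ_i=Z$, and
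$$\sum_i\|Z_i\|^2=\langle Z,G^{-1}Z\rangle\le\gamma^{-1}\|Z\|^2.\qquad\square$$

### 2.3. Approximation by null vectors at all scales

To pass from $\ell^2$ to $\ell^1$, we apply Lemma 2 to the largest entries of $Z$ at every dyadic scale. The summation in (iii) below is a standard estimate from nonlinear approximation [11].

**Lemma 3** *For every $Z\in\mathbb C^F$ there are arrays $Y_{-1}=0,Y_0,Y_1,\ldots$ in $\operatorname{Ker}\mathcal D$ and numbers $b_0,b_1,\ldots\ge0$ such that, for $s\ge0$:*

*(i) $\operatorname{cost}(\operatorname{supp}Y_s)\le2^s$, and $|I\cap\operatorname{supp}Y_s|\le\kappa\lambda(I)2^s$ for every $I$;*

*(ii) both $\|Z-Y_{s-1}\|$ and $\|Z-Y_s\|$ are at most $\gamma^{-1/2}(2b_s+\|\Pi Z\|)$;*

*(iii) $b_s=0$ for large $s$, and $\sum_s2^{s/2}b_s\le10\|Z\|_1$.*

**Proof.** Order the entries by modulus, $z_1\ge z_2\ge\cdots$, and extend this sequence by zeros. Let $E_s\subseteq F$ hold the first $\min(2^s,|F|)$ entries, and put $E_{-1}=\emptyset$. Define $b_s=\|Z-Z_{E_{s-1}}\|$.

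Take a cover of $E_s$ of least cost, and let $Y_s$ be the orthogonal projection of $Z_{E_s}$ onto its space $\mathcal N$. This array is supported on the members of positive dimension, so Lemma 1 gives (i).

By Lemma 2,
$$\|Z-Y_s\|\le b_{s+1}+\gamma^{-1/2}\|\Pi Z_{E_s}\|\le\gamma^{-1/2}(2b_{s+1}+\|\Pi Z\|).$$
This also holds for $s=-1$. Since $b_{s+1}\le b_s$, we obtain (ii).

Grouping the entries into dyadic blocks gives $b_s\le\sum_{t\ge\max(0,s-1)}2^{t/2}z_{2^t}$. Also, $\sum_t2^tz_{2^t}\le2\|Z\|_1$. Hence
$$\sum_s2^{s/2}b_s\le\sum_{t\ge0}2^{t/2}z_{2^t}\sum_{s=0}^{t+1}2^{s/2}\le\frac{2\sqrt2}{1-2^{-1/2}}\|Z\|_1\le10\|Z\|_1.\qquad\square$$

### 2.4. Two null space estimates

**Theorem 2** *If $\gamma>0$, then for all $I\subseteq F$ and $Z\in\mathbb C^F$,*
$$\|Z_I\|_1\le57\sqrt{\kappa\lambda(I)/\gamma}\,\|Z\|_1+9\sqrt{|I|/\gamma}\,\|\Pi Z\|.\tag{3}$$
*In particular, $P_1(\mathcal D,I)\le57\sqrt{\kappa\lambda(I)/\gamma}$.*

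**Proof.** Assume $I\ne\emptyset$. Put $m_s=\min(|I|,\kappa\lambda(I)2^{s+1})$, and let $t\ge0$ be the first index with $m_t=|I|$. With the arrays of Lemma 3, write $Z=\sum_{s=0}^tW_s$, where
$$W_s=Y_s-Y_{s-1}\quad(s<t),\qquad W_t=Z-Y_{t-1}.$$
For each $s\le t$,
$$|I\cap\operatorname{supp}W_s|\le m_s,\qquad\|W_s\|\le\gamma^{-1/2}(4b_s+2\|\Pi Z\|).$$
The Cauchy–Schwarz inequality therefore gives
$$\|Z_I\|_1\le\gamma^{-1/2}\sum_{s=0}^t\sqrt{m_s}\,(4b_s+2\|\Pi Z\|).$$
By (iii), $\sum_s\sqrt{m_s}\,b_s\le10\sqrt{2\kappa\lambda(I)}\,\|Z\|_1$. Summing a geometric series gives
$$\sum_{s\le t}\sqrt{m_s}\le\Big(1+\frac1{1-2^{-1/2}}\Big)\sqrt{|I|}\le4.5\sqrt{|I|}.$$
Since $40\sqrt2<57$, this proves (3). $\square$

The second estimate is the $\ell^1$ form of product expansion.

**Theorem 3** *Assume $\gamma>0$, and put $\Lambda=\prod_in_i/r_i$ and $L=57\sqrt{d\kappa\Lambda}/\gamma$. Every $Z\in\operatorname{Ker}\mathcal D$ is a sum $Z_1+\dots+Z_d$, where each $i$-line of $Z_i$ belongs to $\operatorname{Ker}\mathbf A_i$ and*
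$$\sum_i\|Z_i\|_1\le L\|Z\|_1.$$
*Consequently $P_{\rm line}(I)\le P_1(\mathcal D,I)\le L\,P_{\rm line}(I)$ for all $I$.*

**Proof.** Since $\Pi Z=0$, Lemma 3 gives $Y_s=Z$ for large $s$. Thus $Z$ is the finite sum of the null vectors $W_s=Y_s-Y_{s-1}$, which satisfy
$$\|W_s\|\le4\gamma^{-1/2}b_s,\qquad\operatorname{cost}(\operatorname{supp}W_s)\le2^{s+1}.$$

Cover $\operatorname{supp}W_s$ at least cost, and let $\Omega_s$ be the union of the cover. Every flat satisfies $|H|\le\Lambda r(H)$, so Lemma 1 gives $|\Omega_s|\le\kappa\Lambda2^{s+1}$. By Lemma 2, $W_s=\sum_iW_{s,i}$, where $W_{s,i}$ is supported in $\Omega_s$, has its $i$-lines in $\operatorname{Ker}\mathbf A_i$, and
$$\sum_i\|W_{s,i}\|_1\le\sqrt{d|\Omega_s|/\gamma}\,\|W_s\|\le4\gamma^{-1}\sqrt{2d\kappa\Lambda}\;2^{s/2}b_s.$$
Set $Z_i=\sum_sW_{s,i}$ and apply (iii) to obtain the splitting.

Summing over $i$-lines gives $\|(Z_i)_I\|_1\le P_{\rm line}(I)\|Z_i\|_1$, which proves the upper bound on $P_1$. The lower bound comes from null vectors supported on one line. $\square$

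## 3. RECOVERY OF STRUCTURED MULTICHANNEL REPRESENTATIONS

### 3.1. Explicit conditions

For $\mathcal D(S)=\mathbf AS\Phi^T$ we have $d=2$ and $\kappa=4$. Recall from [1] that a family of supports is *identifiable* if two representations of one signal, both with supports in the family, must coincide.

**Theorem 4** *Let $\mathbf A$ and $\Phi$ be any matrices with $\gamma=\rho(\mathbf A,r)+\rho(\Phi,c)-1>0$.*

1. *The sets with at most $r/2$ points in each column and at most $c/2$ points in each row form an identifiable structure.*
2. *Basis Pursuit recovers every $S$ whose support has load at most $\gamma/60000$ at levels $(r,c)$.*

**Proof.** In part 1, the difference $Z$ of two representations is $r$-sparse on columns and $c$-sparse on rows. The points of its support form a closed family with no full lines. Then $\mathcal N=\{0\}$, and Lemma 2 gives $Z=0$. Part 2 follows from Theorem 2, since $114/\sqrt{60000}<1/2$. $\square$

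Neither part limits the number of nonempty rows or columns separately. Part 2 includes $\mathcal S^{\rm col}_{R,C}$ and its row analogue whenever $R/r$ and $C/c$ are at most $\gamma/60000$.

For a normalized tight frame of rate $\alpha$ we have $\Pi_{\mathbf A}=\alpha\mathbf A^*\mathbf A$. Hence
$$\rho(\mathbf A,r)\ge\alpha\,(1-\delta_r(\mathbf A)).\tag{4}$$

**Proof of Theorem 1, part 1.** Take $r=c=\lceil\eta n\rceil$. By (4), $\gamma\ge(\alpha+\beta-1)/2$. Since $\Lambda\le\eta^{-2}$, Theorem 3 gives the first assertion with
$$L=\frac{323}{\eta(\alpha+\beta-1)}.$$
A set with at most $\varepsilon n$ points on each line has load at most $\varepsilon/\eta^2$. Theorem 4 therefore applies with $\varepsilon=10^{-6}\eta^2(\alpha+\beta-1)$. $\square$

### 3.2. Noise and more factors

The conclusion of [1] asks for structures that remain identifiable under noise and approximation error. The structures above do, for any number of factors.

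**Corollary 1** *Let $\mathbf A_1,\dots,\mathbf A_d$ be normalized tight frames with rates $\alpha_i$. Assume*
$$g:=1-\sum_i(1-\alpha_i)>0,\qquad\delta_{r_i}(\mathbf A_i)\le\frac g{2d},\qquad\lambda(I)\le\frac{g}{2\cdot10^5\,\kappa}.$$
*Let $\|X-\mathcal DS\|\le\nu$, and let $\hat S$ minimize $\|\cdot\|_1$ subject to $\|X-\mathcal D\hat S\|\le\nu$. Then*
$$\|\hat S-S\|_1\le4\|S_{I^c}\|_1+72\sqrt{2|I|/g}\;\nu.$$

**Proof.** We use the usual null space argument [3, Chapter 4]. By (4), $\gamma\ge g/2$, so the first coefficient in (3) is at most $1/4$. Put $Z=\hat S-S$. Tightness gives $\|\Pi Z\|\le\|\mathcal DZ\|\le2\nu$. The inequality $\|\hat S\|_1\le\|S\|_1$ gives $\|Z\|_1\le2\|Z_I\|_1+2\|S_{I^c}\|_1$. Insert (3) and rearrange. $\square$

## 4. AT AND BELOW THE THRESHOLD

We now show that the condition on the rates cannot be weakened. The starting point is that the identity matrix is a null vector when $\mathbf A\Phi^T=0$. A similar device was used by Valiant [12] for tensor codes.

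### 4.1. Frames with a prescribed null matrix

**Lemma 4** *Let $\alpha=a/q$ and $\beta=b/q$ with integers $1\le a,b<q$, and let $\delta\in(0,1)$. There is $\eta>0$ such that the following holds for all large $m$, with $n=qm$.*

*For any real orthogonal $m\times m$ matrices $O_1,\dots,O_q$, there is an $(n,\delta,\eta)$-pair with coherences at most $3\sqrt{\log m/m}$ which, if $a+b\le q$, also satisfies*
$$\mathbf A\operatorname{diag}(O_1,\dots,O_q)\,\Phi^T=0.$$

**Proof.** Let $\omega=e^{2\pi\mathrm i/q}$. For $1\le j\le q$, define the unit column vectors
$$f_j=a^{-1/2}(\omega^{uj})_{1\le u\le a},\qquad h_j=b^{-1/2}(\omega^{vj})_{0\le v<b}.$$
Let $U_1,\dots,U_q$ be independent Haar orthogonal $m\times m$ matrices. The matrices $V_j=U_jO_j$ are also Haar distributed and independent of one another. Set
$$\mathbf A=[f_1\otimes U_1,\dots,f_q\otimes U_q],\qquad\Phi=[h_1\otimes V_1,\dots,h_q\otimes V_q].$$
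Both have unit columns. They are tight because $\sum_jf_jf_j^*=(q/a)\mathrm{Id}$ and $\sum_jh_jh_j^*=(q/b)\mathrm{Id}$.

Since $U_jO_jV_j^T=\mathrm{Id}$,
$$\mathbf A\operatorname{diag}(O_1,\dots,O_q)\Phi^T=\Big(\sum_jf_jh_j^T\Big)\otimes\mathrm{Id}.$$
If $a+b\le q$, then $1\le u+v\le q-1$ in every entry, so this matrix vanishes.

It remains to estimate the Gram matrices. The diagonal blocks of $\mathbf A^*\mathbf A$ are identities. The other blocks are $(f_j^*f_k)U_j^TU_k$, where $U_j^TU_k$ is Haar distributed. For a Haar matrix $U$ and fixed real unit vectors $x,y$, concentration on the sphere gives
$$\Pr(|x^TUy|>t)\le2e^{-mt^2/2}.$$
A union bound over the entries proves the coherence estimate with probability tending to one.

Let $r=\lceil\eta n\rceil$. The norm of an $r\times r$ matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere. There is such a net with at most $9^r$ points. So the probability that some $r\times r$ submatrix of $U$ has operator norm above $\delta/q$ is at most
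$$2(9em/r)^{2r}\exp\big(-m\delta^2/(8q^2)\big).$$
This tends to zero if $\eta$ is small in terms of $q$ and $\delta$. When no off-diagonal block has such a submatrix, every $r$-sparse $x=(x_1,\dots,x_q)$ satisfies
$$\big|\|\mathbf Ax\|^2-\|x\|^2\big|\le\frac\delta q\sum_{j\ne k}\|x_j\|\|x_k\|\le\delta\|x\|^2.$$
The same estimates apply to $\Phi$, and a final union bound completes the proof. $\square$

### 4.2. Two factors

**Proof of Theorem 1, part 2.** Use Lemma 4 with $m$ a large power of two.

For (a), take every $O_j=\mathrm{Id}$. Then $\mathcal D(\mathrm{Id})=0$, so the diagonal $I$ has $P_1(\mathcal D,I)=1$. Each line meets $I$ in one point. Apply Theorem 2 with $d=1$ to each factor, and use (4). This gives
$$P_{\rm line}(I)\le\frac{57}{\sqrt{\min(\alpha,\beta)(1-\delta)\eta n}}.$$

For (b), let $R\le m$ be a power of two, and let $C\le n$ be a multiple of $R$ with $C\sqrt R\ge n$. Let $Z$ be block diagonal, with $C/R$ orthogonal Hadamard blocks of size $R$ followed by an identity block. Since $R$ divides $m$, the matrix $Z$ has the form required in Lemma 4. So there is a pair with $\mathcal DZ=0$.

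Let $I\in\mathcal S^{\rm col}_{R,C}$ be the union of the Hadamard blocks. Then $Z_I$ and $-Z_{I^c}$ represent the same signal, and
$$\|Z_{I^c}\|_1=n-C<C\sqrt R=\|Z_I\|_1.$$
Basis Pursuit therefore fails on $Z_I$. Finally, choose $R=C$ to be a power of two in $[n^{2/3},2n^{2/3})$. $\square$

Three remarks put these examples in context.

1. The loss of order $\sqrt n$ in (a) is the largest possible. For any pair and any $Z\in\operatorname{Ker}\mathcal D$, the matrix $Q_1Z$ has its columns in $\operatorname{Ker}\mathbf A$, and $Z-Q_1Z$ has its rows in $\operatorname{Ker}\Phi$. Estimating column by column, their $\ell^1$ norms sum to at most $\sqrt{2n}\,\|Z\|_1$. Thus $P_1(\mathcal D,I)\le\sqrt{2n}\,P_{\rm line}(I)$.
2. The failure in (b) is not a failure of identifiability. If $R,C\le\eta n/2$, a difference $W$ of two matrices supported in $\mathcal S^{\rm col}_{R,C}$ satisfies $\|\mathbf AW\Phi^T\|\ge(1-\delta)\|W\|$.
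3. Unions of two real orthonormal bases lie exactly at the threshold. For every such dictionary, the choice $\mathbf A=\Phi=[\mathcal B_1,\mathcal B_2]$ annihilates $\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$.

### 4.3. More factors

We use the following consequence of the theorem of Rudelson and Vershynin [13]. Fix $\alpha,\delta\in(0,1)$. Keep each row of the $n\times n$ Walsh matrix independently with probability $\alpha$, and normalize the columns. With probability tending to one, the resulting matrix has $\delta_r\le\delta$ for $r=\lfloor n/\log^5n\rfloor$.

The null vector below has an analogue for Reed–Solomon codes in [14].

**Theorem 5** *Let $d\ge2$ and $\delta\in(0,1)$, and let $\alpha_i\in(0,1)$ satisfy $\sum_i(1-\alpha_i)\ge1$. For every large power of two $n$, put $r=\lfloor n/\log^5n\rfloor$. There are normalized tight frames $\mathbf A_i$ with $n$ columns, rates $\alpha_i+o(1)$ and $\delta_r(\mathbf A_i)\le\delta$, whose product has a null vector with exactly one nonzero entry on every line. At levels $r_i=r$, its support has load $O(\log^{5d}n/n)$.*

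**Proof.** Index the rows and columns of the Walsh matrix by $\mathbb F_2^k$, where $n=2^k$. Cover $[0,1)$ by subintervals $J_i$ of lengths $1-\alpha_i$. Draw independent uniform variables $t_\xi\in[0,1)$, and let $\mathbf A_i$ keep row $\xi$ when $t_\xi\notin J_i$. After normalization these are tight frames. They have the stated rates and isometry constants with probability tending to one. No row is kept by all $d$ frames.

Let $Z$ be the indicator of $\{x_1+\dots+x_d=0\}$. Its Walsh transform at $(\xi_1,\dots,\xi_d)$ is
$$\prod_{i<d}\sum_x(-1)^{(\xi_i+\xi_d)\cdot x},$$
which vanishes unless all the $\xi_i$ are equal. Hence $\mathcal DZ=0$. Each flat of dimension $j\ge1$ contains $n^{j-1}$ points of the support, which gives the remaining assertions. $\square$

Thus the hypothesis $g>0$ in Corollary 1 is sharp for every $d\ge2$.

## 5. CONCLUSION

For normalized tight frames, the coherence levels in the multichannel Basis Pursuit results of [1] can be replaced by restricted isometry orders, uniformly over all pairs, exactly when the two rates sum to more than one. When these orders are proportional to $n$ and the isometry constants are small, the worst ratio between $P_1(\mathcal D,I)$ and the line constant drops from order $\sqrt n$ to a constant at this threshold.

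Our numerical constants are large, so the results do not replace those of [1] for a small number of sources. They make no claim about greedy algorithms. Below the threshold we have shown that some pairs fail, and we have not determined whether independent random frames satisfy the conclusion of Theorem 3 with a bounded constant. We also leave open whether the logarithmic factor in Theorem 5 can be removed for $d\ge3$.
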